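# How small can a Branch-and-Price-and-Cut tree be for crop rotation planning?

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how far the Branch-and-Price-and-Cut algorithm of Alfandari, Plateau and Schepler for minimum-space crop rotation planning can be improved by changing its branching rule and its cuts. We allow every rule that splits the rotations of one plot at a time, and every cut implied by integrality and the demands of at most $W$ periods. The original algorithm has $W=1$. Consider instances with $T$ periods, $P\ge 72$ plots, one crop, a uniform yield and a fallow period after each harvest. We prove that in the worst case the smallest search tree has between $c_P(T/W)^{\lfloor (P-2)/10\rfloor-4}$ and $(4T/W)^P$ leaves, where $1\le W\le T$ and $c_P>0$ depends only on $P$. For a fixed number of plots, the best tree therefore grows like a polynomial of degree $\Theta(P)$ in $T/W$, although dynamic programming is linear in $T$. We also show that the original algorithm can create $2^{\Omega(T)}$ nodes on 22 plots if ties between optimal vertices of its linear programs are broken adversarially.

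*Keywords:* crop rotations, branch-and-price-and-cut, lower bounds, communication complexity

## 1. Introduction

Crop rotation models decide what each plot of a farm grows in each period, and when it rests. They decompose by plot, which makes column generation a natural solution method [1; 2]. In the Minimum-Space Crop Rotation Planning problem ($MSCRP$), which stems from [3], seasonal demands must be met with as little land as possible. Alfandari, Plateau and Schepler [1] proved it strongly NP-hard and solved it by Branch-and-Price-and-Cut (BPC). Their algorithm branches on a fractional arc of the earliest possible period and separates knapsack inequalities from single demand constraints. They observe that the branching rule has a marked effect on the size of the tree, and that running times rise steeply with the horizon. This paper asks how much of that growth a better rule or stronger cuts could remove.

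Exponential lower bounds for branching on variables go back to [4; 5]. General disjunctions are treated in [6; 7; 8], and the interplay of branching and cutting in [9]. The closest result in production planning is that of Dey and Shah [10]: lot-sizing over $T$ periods can require $2^{T/2-1}$ leaves, although dynamic programming solves it in polynomial time. These results concern branching on the variables of a given formulation, or on linear forms in them. In proof complexity, the gap between dynamic programming and divide-and-conquer was established for resolution, using parity constraints on long narrow grids [11]. Our instances borrow that idea. Communication complexity has been applied to tree-like cutting-plane proofs in [12; 13]. We know of no earlier bound on search trees for crop rotation planning. None of the results above covers arbitrary branching inside a Dantzig-Wolfe block together with arbitrary cuts from $W$ periods.

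We show that, for these methods and for fixed $P$, the worst-case size of the best tree is polynomial in $T/W$ of degree $\Theta(P)$ when each plot has a bounded number of states. The lower bound needs only one crop and a uniform yield, so an instance is just a list of areas and a list of demands. It is asymptotic, and becomes informative once $T/W$ is exponential in $P$.

Several tools are adapted from earlier work. The upper bound uses the midpoint recursion of Savitch [14]. The instances use the usual digit encoding for subset sums, with moves like those of subset sum reconfiguration [15]. The final count extends Khrapchenko's argument for parity [16], in the form given by [17], from two parties to many. The main difficulty is to show that cuts cannot prune a node before a failure has been roughly located in time. For this we combine a density increment in the style of [18], a Fourier estimate related to [19], and an exact coupling lemma.

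Section 2 defines the search trees. Section 3 gives the upper bound and Section 4 the lower bound. Section 5 deals with the rule of [1], and Section 6 concludes.

## 2. Notations and search trees

We keep the notations of [1]:

- $t=1,\dots,T$ are the periods and $p=1,\dots,P$ the plots;
- $s_p$ is the area of plot $p$, and $s(Z)=\sum_{p\in Z}s_p$;
- $L$ is the fallow length beyond which yields stop increasing, and $L'$ is the longest allowed cultivation length;
- $\mathcal R_p$ is the set of rotations of plot $p$.

A rotation is a path in a layered graph whose nodes are the possible states of the plot in each period. The harvest in period $t$ depends only on the arc taken from period $t-1$ to period $t$. Let $V$ be the largest number of states of a plot in one period.

A *plan* gives each plot an element of $\Omega_p=\mathcal R_p\cup\{\text{unused}\}$. We identify it with its 0-1 vector $\lambda$ of rotation variables. Its area is $\sum_p s_p\sum_{r\in\mathcal R_p}\lambda_r$, and it is *feasible* if it meets all demands. We consider feasible instances with optimal area $z^*>0$. Let $z^-$ be the largest value of $s(Z)$ that is smaller than $z^*$.

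An instance is *basic* if there is one crop, $L=L'=1$, all plots start fallow, and every harvest gives one ton per hectare. A rotation is then a set of periods, no two of them consecutive, and the area cultivated in period $t$ must be at least a demand $d_t$. Here $V=2$.

A *box* is a set of plans $D=D_1\times\dots\times D_P$ with $D_p\subseteq\Omega_p$. For a set $Q$ of periods, let $H_Q(D)$ be the convex hull of the plans of $D$ that meet the demands of all periods in $Q$. For an integer $W\ge1$, set

$$z_W(D)=\min\Big\{\sum_p s_p\sum_{r\in\mathcal R_p}\lambda_r\ :\ \lambda\in\bigcap_{|Q|\le W}H_Q(D)\Big\},$$

with $\min\emptyset=+\infty$. The periods in $Q$ need not be consecutive. The box is *closed* if $z_W(D)>z^-$.

A *$W$-tree* is a rooted tree of boxes with three properties:

- the root contains all plans;
- the children of a node are obtained by choosing one plot $p$ and partitioning $D_p$ in any way;
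- every leaf is closed.

This definition allows branching on an arc, a state, a column, or any other property of one rotation. It allows every cut that is valid for the plans of the node meeting the demands of some $W$ periods, whatever its effect on pricing. The master linear program with any collection of such cuts has value at most $z_W(D)$. Hence a node discarded by infeasibility, integrality or bound is closed. The same holds for the knapsack pruning rule of [1], whose threshold is at least $z^-$. The cuts of [1] each come from one demand constraint, so every complete run of that algorithm produces a 1-tree.

The definition excludes disjunctions involving several plots, and cuts whose whole derivation uses more than $W$ periods. Fixing variables by reduced costs counts as a branching.

## 3. Upper bound

**Theorem 1.** *For $1\le W\le T$, every instance of $MSCRP$ has a $W$-tree with at most $2^PV^{P\lceil\log_2(T/W)\rceil}$ leaves. For a basic instance this is at most $(4T/W)^P$.*

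*Proof:* First branch on whether each plot is used. This gives at most $2^P$ boxes, and those of area at least $z^*$ are closed.

Call an interval of periods a *conflict* of a box if no plan of the box meets all demands of the interval. Each remaining box has the conflict $\{1,\dots,T\}$. Given a conflict $I$ with $|I|>W$, cut it after its middle period $t$ into two intervals of length at most $\lceil |I|/2\rceil$. Branch on the state of every used plot in period $t$. This gives at most $V^P$ boxes.

In each of them, one of the two halves is a conflict. Otherwise, take a plan for each half, and follow the first up to period $t$ and the second afterwards. This is a plan because the states agree at $t$. It lies in the box, which is defined only by the used plots and by states in given periods. It meets all demands of $I$, a contradiction.

After at most $\lceil\log_2(T/W)\rceil$ halvings, a box $D$ has a conflict $Q$ with $|Q|\le W$. Then $H_Q(D)=\emptyset$ and $D$ is closed. ∎

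This tree may branch on quantities that are integral in the current linear programming solution.

For comparison, one can list the $2^P$ sets of plots and, for each, compute the reachable joint states period by period. This dynamic program examines at most $2^PV^{2P}T$ transitions, which is linear in $T$. The next section shows that no $W$-tree comes close to this in the worst case.

## 4. Lower bound

**Theorem 2.** *Let $P\ge72$, $n=\lfloor(P-2)/10\rfloor$ and $T\ge3\cdot2^n+9$. There is a feasible basic instance with $P$ plots and $T$ periods such that, for every $W\ge1$, every $W$-tree has at least*

$$\left(\frac{T}{3456\,n^3\,2^n\,W}\right)^{n-4}$$

*leaves. Its areas and demands are integers with $O(P)$ digits, and the areas do not depend on $T$.*

### 4.1. The instances

We build an instance $I(n,m)$ for $n\ge2$ and $m\ge1$. It has $n$ groups of plots, each carrying a bit through $m$ rounds. The demands force an even number of bits to change in each round, and an odd number to change overall.

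**Plots.** Each group $i=1,\dots,n$ has ten *working plots*, of four types:

| Type | Plots | Charge | Mark |
|---|---|---|---|
| register $A$ | $A_i^v$, $v\in\{0,1\}$ | $v$ | 0 |
| register $B$ | $B_i^v$, $v\in\{0,1\}$ | $v$ | 0 |
| reader 0 | $E_i^{0,k}$, $k\in\{0,1,2\}$ | $2-k$ | 1 if $k$ is odd, else 0 |
| reader 1 | $E_i^{1,k}$, $k\in\{0,1,2\}$ | $2-k$ | 1 if $k$ is even, else 0 |

Types in different groups are distinct. Number them $0,\dots,4n-1$. For a plot $p$ of group $i$ and type number $e$, let $\tau_p=10^e$, let $\chi_p$ be its charge times $10^{i-1}$, and let $\ell_p$ be its mark. With $M=4n\cdot10^n$, its area is

$$s_p=M\tau_p+4n\chi_p+\ell_p .$$

A type has at most 3 plots, a group has total charge 8, and there are $3n$ marks in all. No carries therefore occur when areas are added. The area of a set of working plots determines its number of plots of each type, its charge in each group, and its number of marks.

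Let $U$ be the set of working plots and $z_0=s(U)$. We add two or more *spare plots*, each of area $z_0+1$.

**Stages.** A *stage* consists of three consecutive periods and has an interval $[\underline d,\overline d]$. The demand is $\underline d$ in its odd periods and $z_0-\overline d$ in its even periods. A set $Z\subseteq U$ *fits* the stage if $s(Z)\in[\underline d,\overline d]$. Put $\beta_1=1$ and $\beta_2=\dots=\beta_n=0$. There are three kinds of stages.

- *End stages.* The opening stage has $\underline d=\overline d=s(Z)$ for $Z=\{A_i^0,B_i^0:i\le n\}$. The closing stage is defined in the same way from $Z=\{A_i^{\beta_i},B_i^{\beta_i}:i\le n\}$. In both cases only $Z$ fits.

- *The test of $b\in\{0,1\}^n$.* Let $\bar\tau$ be the sum of $\tau$ over a set having, in each group $i$, one plot of each register and one reader of type $b_i$. Let $h=M\bar\tau+4n\sum_i2\cdot10^{i-1}$. The interval is $[h+1,h+4n-1]$. It forces charge 2 in every group and at least one mark. Thus $Z$ fits exactly when its part in each group $i$ has the form $\{A_i^v,B_i^{v'},E_i^{b_i,v+v'}\}$, and $v+v'\not\equiv b_i\pmod 2$ in at least one group.

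- *Transfers.* A transfer *releases* register $A$ in all groups, or register $B$ in all groups, or nothing. Let $\bar\tau$ be the sum of $\tau$ over a set having all readers, both plots of each released register, and one plot of each other register. The interval is $[M\bar\tau,M\bar\tau+M-1]$. Exactly the sets of this form fit.

Every stage leaves out some working plot, so $\overline d\le z_0$ and all demands lie in $[0,z_0]$.

**Calendar.** Round 0 is the opening stage and round $m+1$ is the closing stage. Each round $j=1,\dots,m$ contains the $2^{n-1}$ tests of the vectors $b$ of odd weight. One transfer is placed between any two consecutive stages of this list. The transfer just before round $j$ releases $B$ if $j$ is odd and $A$ if $j$ is even. Transfers inside a round release nothing.

This uses $3\cdot2^nm+9$ periods. Any further periods have zero demand.

Working over $\mathbb F_2$, define

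$$Y_i=\Big\{u\in\mathbb F_2^m:\sum_ju_j=\beta_i\Big\},\qquad Y=Y_1\times\dots\times Y_n,\qquad\sigma(y)=y_1+\dots+y_n .$$

For $y\in Y$, the coordinates of $\sigma(y)$ sum to 1, so $\sigma(y)\ne0$.

**Lemma 1.**

*(i) The instance $I(n,m)$ is feasible and $z^*>z_0$. In particular $z^-\ge z_0$.*

*(ii) For each $y\in Y$ there is a plan $\pi(y)$ that uses exactly the working plots, and in which the rotations of group $i$ depend only on $y_i$. It meets every demand outside the tests of the rounds $j$ with $\sigma(y)_j=1$.*

*Proof:* For a plan that uses only working plots, let $X_t$ be the set of cultivated plots if $t$ is odd, and its complement in $U$ if $t$ is even. The fallow rule says exactly that $X_t\subseteq X_{t'}$ whenever $t$ is odd and $|t-t'|=1$. The demands of a stage say that $s(X_t)\ge\underline d$ for odd $t$ and $s(X_t)\le\overline d$ for even $t$.

(i) Two spare plots cultivated in turn meet all demands. Now suppose that a feasible plan has area at most $z_0$, so that it uses only working plots.

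By the inclusions, all three sets $X_t$ of a stage fit that stage. They then have the same cardinality, so they are equal. Tests and end stages begin and end in odd periods, and transfers begin and end in even periods. Hence the set of a transfer contains the sets of both neighbouring stages. A register therefore keeps its value $v$ across any transfer that does not release it.

Put $x_{i0}=0$. For $j\ge1$, let $x_{ij}$ be the value in round $j$ of the register of group $i$ released just before that round. Throughout round $j$, the two registers of group $i$ hold $x_{i,j-1}$ and $x_{ij}$. The closing stage gives $x_{im}=\beta_i$. So $y_{ij}=x_{i,j-1}+x_{ij}$ defines an element $y$ of $Y$. The tests of round $j$ show that $(y_{1j},\dots,y_{nj})$ differs from every vector of odd weight. Hence $\sigma(y)=0$, a contradiction.

(ii) Put $x_{ij}=y_{i1}+\dots+y_{ij}$ for $1\le j\le m$, with $x_{i,-1}=x_{i0}=0$ and $x_{i,m+1}=\beta_i$. In round $j$, let the registers of group $i$ hold $x_{i,j-1}$ and $x_{ij}$, with the bit of even index in $A$. Keep $X_t$ constant during each stage:

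- in an end stage, it is the set that fits;
- in the test of $b$, its part in group $i$ is $\{A_i^v,B_i^{v'},E_i^{b_i,v+v'}\}$, where $v,v'$ are the register values;
- in a transfer, it consists of all readers, both plots of each released register, and the current plot of each other register.

All inclusions hold, so these sets define a plan. We leave every plot fallow after the closing stage. Each set fits its stage, except in the test of $b=(y_{1j},\dots,y_{nj})$ in round $j$. That test exists only if $\sigma(y)_j=1$. ∎

### 4.2. From boxes to rectangles

A *rectangle* is a nonempty set $R=R_1\times\dots\times R_n\subseteq Y$. Call it *open* if there are probability distributions $\nu_i$ on $R_i$ with the following property. For every $Q\subseteq\{1,\dots,m\}$ with $|Q|\le W$, some distribution on $R$ has marginals $\nu_1,\dots,\nu_n$ and is supported on points with $\sigma(y)|_Q=0$.

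**Lemma 2.** *If $I(n,m)$ has a $W$-tree with $N$ leaves, then $Y$ has a partition into at most $N$ rectangles, none of them open.*

*Proof:* For a leaf $D$, put $R=\{y:\pi(y)\in D\}$. By Lemma 1(ii), the nonempty sets of this form are rectangles, and they partition $Y$.

Suppose that $R$ is open. The rotations of group $i$ depend only on $y_i$, so the mean $\lambda$ of $\pi(y)$ is the same under all distributions with marginals $\nu_i$. Its area is $z_0$. Given a set $Q'$ of at most $W$ periods, let $Q$ be the set of rounds whose tests meet $Q'$. The distribution for $Q$ shows that $\lambda\in H_{Q'}(D)$. Hence $z_W(D)\le z_0\le z^-$, and the leaf is not closed, a contradiction. ∎

### 4.3. Rectangles that survive all cuts

Openness asks for exactly equal marginals. The next lemma obtains them from an approximate condition.

**Lemma 3.** *Let $y_1,\dots,y_n$ be independent random variables with finite ranges, and let $\varphi_i(y_i)$ take values in a finite abelian group $G$. Suppose that for all $i\ne k$ and all $g\in G$,*

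$$\Big|\,|G|\Pr\Big[\sum_{l\ne i,k}\varphi_l(y_l)=g\Big]-1\Big|\le\varepsilon:=\frac1{4n}.$$

*Then some joint distribution with the same marginals is supported on $\sum_l\varphi_l(y_l)=0$.*

*Proof:* All expectations refer to the independent variables. Let $\Delta(y)=|G|$ if $\sum_l\varphi_l(y_l)=0$, and $\Delta(y)=0$ otherwise. By hypothesis,

$$\big|\mathbb E[\Delta-1\mid y_i,y_k]\big|\le\varepsilon\tag{1}$$

for $i\ne k$. Averaging shows that (1) also holds for $i=k$.

For a function $F(y)$, define its errors $e_i(y_i)=1-\mathbb E[\Delta F\mid y_i]$, and let $\|e\|$ be their largest absolute value. The $e_i$ have a common mean $\bar e$. Put $\psi=\sum_ie_i-(n-1)\bar e$. Then $\mathbb E[\psi\mid y_i]=e_i$, so the errors of $F+\psi$ are

$$e_i'=-\mathbb E[(\Delta-1)\psi\mid y_i].$$

The function $\psi$ is a sum of $2n-1$ terms, each bounded by $\|e\|$ and depending on at most one variable. Therefore $|\psi|\le(2n-1)\|e\|$, and (1) gives $\|e'\|\le(2n-1)\varepsilon\|e\|\le\|e\|/2$.

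Iterate this correction from $F=1$, whose errors are at most $\varepsilon$. The limit $F_\infty$ has zero errors and satisfies $|F_\infty-1|\le2(2n-1)\varepsilon<1$. Thus $\Delta F_\infty$ is a nonnegative density with the required marginals and support. ∎

The *bias* of $\xi\in\mathbb F_2^m$ on a nonempty set is the absolute value of the mean of $(-1)^{\langle\xi,u\rangle}$ over that set. We write $\mathbf 1$ for the all-ones vector and $\mathbf e_j$ for the $j$-th unit vector.

**Lemma 4.** *Let $n\ge5$ and let $R$ be a rectangle. Let $\xi_1,\dots,\xi_q$ have weight at most $W$, where $(q+1)W<m$, and put $\Lambda=\mathrm{span}(\mathbf 1,\xi_1,\dots,\xi_q)$. For each $i$, let $K_i\subseteq Y_i$ be a coset of $\Lambda^\perp$ with $a_i=|R_i\cap K_i|/|K_i|>0$. Suppose that, for some $\alpha,\eta>0$:*

*(a) the vectors of $K_1+\dots+K_n$ are orthogonal to $\xi_1,\dots,\xi_q$;*

*(b) every $\xi\notin\Lambda$ of weight at most $W$ has bias at most $\eta$ on every $R_i\cap K_i$;*

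*(c) at least four of the $a_i$ are at least $\alpha$, and $\eta^{n-4}\le\alpha/(4n)$.*

*Then $R$ is open.*

*Proof:* Let $\nu_i$ be uniform on $R_i\cap K_i$, and fix $Q$ with $|Q|\le W$. Choose $j$ outside $Q$ and outside the supports of $\xi_1,\dots,\xi_q$. By (a), $\mathbf e_j$ lies in the coset $K_1+\dots+K_n$. Write $\mathbf e_j=\sum_i u_i$ with $u_i\in K_i$.

Let $G$ be the projection of $\Lambda^\perp$ on the coordinates in $Q$, and put $\varphi_i(y_i)=(y_i+u_i)|_Q\in G$. Then $\sum_i\varphi_i(y_i)=\sigma(y)|_Q$. It remains to check the hypothesis of Lemma 3.

For a character $\omega$ of $G$, put $f_i(\omega)=\mathbb E_{\nu_i}\,\omega(\varphi_i(y_i))$. A nontrivial character is given by a vector supported in $Q$ that is not in $\Lambda$. For such $\omega$, condition (b) gives $|f_i(\omega)|\le\eta$.

The map $\varphi_i$ sends the uniform distribution on $K_i$ to the uniform distribution on $G$. Under $\nu_i$, each value therefore has probability at most $1/(a_i|G|)$. Parseval's identity gives $\sum_\omega f_i(\omega)^2\le1/a_i$.

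Now remove two indices $i,k$. Two of the remaining indices have $a_l\ge\alpha$. Apply the Cauchy-Schwarz inequality to these two factors and bound the other $n-4$ by $\eta$. By Fourier inversion,

$$\Big|\,|G|\Pr\Big[\sum_{l\ne i,k}\varphi_l(y_l)=g\Big]-1\Big|\le\sum_{\omega\ne1}\ \prod_{l\ne i,k}|f_l(\omega)|\le\frac{\eta^{n-4}}{\alpha}\le\frac1{4n}.$$

∎

### 4.4. Counting the rectangles

**Lemma 5.** *Let $n\ge7$. If $Y$ is partitioned into $N$ rectangles, none of them open, then $N\ge\big(m/(432n^3W)\big)^{n-4}$.*

*Proof:* Put

$$\alpha=(4N)^{-1/(n-3)},\qquad\eta=\Big(\frac{\alpha}{4n}\Big)^{1/(n-4)},\qquad\kappa=\big\lceil8\eta^{-2}\ln(4nN)\big\rceil.$$

We first prove that

$$m\le2n\kappa W\,N^{1/n}.\tag{2}$$

We may assume $n\kappa W<m$, since otherwise (2) is clear. Draw $J$ uniformly from $\{1,\dots,m\}$, and then draw $y$ uniformly among the points of $Y$ with $\sigma(y)=\mathbf e_J$.

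Fix a rectangle $R$ of the partition. We examine $y$ by *probes*. A probe is a vector $\xi$ of weight at most $W$, and its answer is the list of bits $\langle\xi,y_i\rangle$, $i=1,\dots,n$. At any moment, let $\Lambda$ be the span of $\mathbf 1$ and the probes made so far. Let $K_i=y_i+\Lambda^\perp$ and $a_i=|R_i\cap K_i|/|K_i|$. These are determined by the answers.

The procedure stops as soon as one of the following cases applies, checked in this order:

- *hit*: the last probe has $\langle\xi,\sigma(y)\rangle=1$;
- *miss*: some $a_i$ is zero;
- *timeout*: some group has been charged $\kappa$ times;
- *regular*: condition (b) of Lemma 4 holds.

If none applies, take the first pair $(i,\xi)$, in a fixed order, that violates (b). Make the probe $\xi$ and charge group $i$. At most $n\kappa$ probes are made in all.

The points of $Y$ that produce a given history form the set $K_1\times\dots\times K_n$. The $K_i$ are cosets of one subspace. Conditioning first on $J$ and then averaging gives:

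(∗) given the history, any $n-1$ of the $y_i$ are independent and uniform on their cosets $K_i$.

A miss implies $y\notin R$. We bound the probability that $y\in R$ together with each of the other outcomes.

(i) *Timeout.* Let $c_i$ be the number of charges to group $i$. Consider a new probe $\xi$, with bias $\theta$ on $R_i\cap K_i$. Since $\xi\notin\Lambda$, the bit $\langle\xi,y_i\rangle$ is fair by (∗). So $a_i$ is multiplied by $1+\theta$ or by $1-\theta$ with equal probabilities. Moreover,

$$\tfrac12\big(\sqrt{1+\theta}+\sqrt{1-\theta}\big)\le1-\theta^2/8\le e^{-\theta^2/8},$$

and $\theta>\eta$ whenever $i$ is charged. Hence $\sqrt{a_i}\,e^{\eta^2c_i/8}$ is a supermartingale with initial value at most 1.

By (∗), the probability that $y_i\in R_i$ given the final history is $a_i\le\sqrt{a_i}$. It follows that

$$\Pr[y\in R,\ c_i=\kappa]\le e^{-\eta^2\kappa/8}\le\frac1{4nN}.$$

Summing over $i$ gives $\Pr[y\in R,\text{ timeout}]\le1/(4N)$.

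(ii) *Regular stop.* Here $q\le n(\kappa-1)$ probes have been made, so $(q+1)W<m$. None was a hit, so (a) holds, and (b) holds by definition. Since $R$ is not open, Lemma 4 shows that at least $n-3$ groups have $a_i<\alpha$. By (∗),

$$\Pr[y\in R,\text{ regular}]\le\alpha^{n-3}=\frac1{4N}.$$

(iii) *Hit.* Put $\rho_l=|R_l|/|Y_l|$ and $\rho(R)=\prod_l\rho_l$. Choose $i$ with $\rho_i$ largest. The tuple $(y_l)_{l\ne i}$ is uniform and independent of $J$. Fix this tuple.

For a probe that is not a hit, the answer of group $i$ is the sum of the other answers. So for all values of $J$, the procedure follows one and the same sequence of at most $n\kappa$ probes until it stops. A hit requires $J$ to lie in the support of one of them. Therefore

$$\Pr[y\in R,\text{ hit}]\le\frac{n\kappa W}{m}\prod_{l\ne i}\rho_l\le\frac{n\kappa W}{m}\,\rho(R)^{1-1/n}.$$

Now add (i), (ii) and (iii) over the $N$ rectangles. Since $\sum_R\rho(R)=1$, concavity gives $\sum_R\rho(R)^{1-1/n}\le N^{1/n}$. We obtain

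$$1\le\frac14+\frac14+\frac{n\kappa W}{m}N^{1/n},$$

which is (2).

It remains to estimate $\kappa$. Put $\gamma=2/((n-3)(n-4))$. For $n\ge7$,

$$\eta^{-2}=(4n)^{2/(n-4)}(4N)^\gamma\le28^{2/3}\,4^{1/6}\,N^\gamma\le12N^\gamma .$$

Also $\kappa\le9\eta^{-2}\ln(4nN)$ and $\ln(4nN)\le2n^2N^{1/n^2}$. Thus (2) gives

$$m\le432\,n^3\,W\,N^{1/n+\gamma+1/n^2}.$$

Finally,

$$\frac1{n-4}-\frac1n-\gamma=\frac{2n-12}{n(n-3)(n-4)}\ge\frac1{n^2},$$

because $n^2-5n-12\ge0$ for $n\ge7$. So the exponent of $N$ is at most $1/(n-4)$. ∎

*Proof of Theorem 2:* Take $I(n,m)$ with $m=\lfloor(T-9)/(3\cdot2^n)\rfloor\ge1$ and $P-10n\ge2$ spare plots. Then $T<3\cdot2^n(m+1)+9\le8\cdot2^nm$. Lemmas 2 and 5 give the bound. ∎

Letting the farm grow slowly with the horizon gives a superpolynomial separation.

**Corollary 1.** *There is an infinite family of basic instances, with $P=O(\log T)$, that dynamic programming solves in time polynomial in $T$, and on which every $W$-tree with $W\le\sqrt T$ has $T^{\Omega(\log T)}$ leaves.*

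*Proof:* Take $I(n,8^n)$ with $P=10n+2$ and $T=3\cdot16^n+9$. The dynamic program examines at most $8^PT=T^{O(1)}$ transitions. Since $W\le2\cdot4^n$, Lemmas 2 and 5 give at least $\big(2^n/(864n^3)\big)^{n-4}$ leaves. ∎

## 5. Branching on fractional arcs

The rule of [1], like the two alternatives tested there, branches on an arc whose flow is fractional in the current solution. Such a rule need not achieve the polynomial bound of Theorem 1. The following statement concerns a worst-case choice among optimal solutions, and makes no claim about a particular solver.

**Theorem 3.** *For every $q\ge1$ there is a basic instance with 22 plots and $T=24q+21$ periods with the following property. Consider any BPC that branches on fractional arcs, uses cuts with $W=1$, and discards only closed nodes. Optimal vertices of its master linear programs can be chosen so that its tree has at least $2^q$ leaves.*

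*Proof:* Take $I(2,m)$ with $m=2q+1$ and two spare plots. We have $d_1+d_2=z_0$, and no rotation harvests in both periods 1 and 2. So every master program has value at least $z_0$.

Describe the plans of Lemma 1(ii) by their bits $x_{ij}$. By construction, the arc used in a given period by a plot of group $i$ is a function of $(x_{i,r-1},x_{ir})$, for a round $r$ that depends only on the period.

Call a node *$j$-rich* if there are bits $v_1,\dots,v_j$ such that its box contains all these plans with $x_{1r}=x_{2r}=v_r$ for $1\le r\le j$. The root is 0-rich. We show that a $j$-rich node $D$ with $j\le m-3$ can be made to have two $(j+2)$-rich children. The theorem then follows by induction.

Consider the four plans with the prescribed first $j$ bits, with $x_{1,j+1}$ and $x_{2,j+1}$ arbitrary, and with $x_{ir}=\beta_i$ for $r\ge j+2$. The two with $x_{1,j+1}=x_{2,j+1}$ fail only in round $j+2$. The other two fail only in round $j+1$. Both pairs have the same average $\lambda^\circ$. So $\lambda^\circ\in H_{\{t\}}(D)$ for every $t$, and $\lambda^\circ$ satisfies every demand and every allowed cut. In particular, $D$ is not closed.

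At each solve of the master program, consider the face on which all working plots are fully used and only rotations of these four plans appear. It contains $\lambda^\circ$, and all its points have the optimal value $z_0$. Choose a vertex of this face. It has a fractional arc, since $z^*>z_0$.

Let the branching arc belong to a plot of group $i$. Among the four plans, it is used for exactly one value of $x_{i,j+1}$. Its use is therefore a function of $(x_{ij},x_{i,j+1})$ or of $(x_{i,j+1},x_{i,j+2})$. Put $v_{j+2}=\beta_i$. One choice of $v_{j+1}$ then makes all plans with the extended prefix use the arc, and the other choice makes them all avoid it. Both children are $(j+2)$-rich. ∎

## 6. Conclusion

For a fixed number of plots, the BPC of [1] can grow exponentially with the horizon under unfavourable tie-breaking. Bisecting the horizon gives trees of polynomial size. Beyond that, no rule that branches on one plot at a time can bring the worst-case degree below a constant multiple of $P$, even for one crop on uniform soil. Cuts from $W$ periods do not change this degree: in both bounds they only replace $T$ by $T/W$.

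To be linear in the horizon, an exact method must leave this class. It can, for instance, merge nodes that share a joint state, as dynamic programming does.

Three questions remain open. The first is the exact degree for basic instances, which lies between $P/10-O(1)$ and $P$. The second is whether the lower bound persists when $T$ is only polynomial in $P$. The third is whether it persists when each branching may involve any two plots.
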